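\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{counterexample}[theorem]{Counterexample}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{From $L^1$ to Kullback--Leibler: A Short Proof of Tail Universality for Semi-Implicit Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-implicit variational family consists of mixtures
$q_\lambda(\theta)=\int k_\lambda(\theta\mid z)\,r(dz)$. Plummer's
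universality theorem states that if such a family is universal on compact
sets and dominates the tails of a target, then it approximates the target in
$L^1$ and in forward Kullback--Leibler (KL) divergence. We give a proof that
rests on Markov's inequality and the absolute continuity of the integral.

The $L^1$ assertion needs no tail condition. The KL assertion is false as
printed, and its original proof uses unstated hypotheses, including closure
under mixtures. We prove it under those hypotheses, for both routes of that
proof. With countable mixtures it holds for every target density. With finite
mixtures it holds exactly when one member of the family is at finite
divergence from the target.

The same argument covers Gaussian kernels parameterized by ReLU networks with
the usual covariance maps. There we assume no closure under mixtures, keep the
printed tail conditions, and add only $\int p\log_+p<\infty$, which cannot be
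omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

Semi-implicit variational inference (SIVI), due to Yin and Zhou \cite{yin},
approximates a posterior by averaging a tractable kernel over a latent
variable. Any statistical guarantee for the method depends on how close such
averages can come to the target. Plummer \cite{plummer} bases his theory of
SIVI on a universality theorem, his Theorem~4.1, which passes from $L^1$
approximation on compact sets to global approximation in $L^1$ and forward KL.
Its proof has seven steps. It truncates the target, approximates the core,
builds a tail component from an envelope or from a sequence of annuli, joins
the pieces, and estimates each error on each region.

\emph{Our Contributions.}
We replace this construction by one estimate. Let $p$ be the target, let $f$
be close to $p$ in $L^1$, and let $s$ satisfy $\KL(p\|s)<\infty$. Put
$q=(1-\alpha)f+\alpha s$ and $E=\{f<(1-\alpha)p\}$. Since
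$q\ge(1-\alpha)^2p$ off $E$ and $q\ge\alpha s$ on $E$,
\[
\KL(p\|q)\le-2\log(1-\alpha)+\int_E p\log_+\frac{p}{\alpha s},
\qquad
\int_E p\le\frac{\|p-f\|_1}{\alpha}.
\]
Choose $\alpha$ first and $f$ second. The last term of the KL bound is then the
integral of a fixed integrable function over a set of arbitrarily small
probability. It does not matter whether that set lies in the core or in the
tails. What remains is to exhibit a single $s$, which takes two lines in each
of Plummer's two settings. The complete proof is in Appendix~\ref{app:main}.

\emph{Positioning and scope.}
The KL assertion of \cite[Theorem~4.1]{plummer} cannot be proved word for word,
because it is false; see Section~\ref{sec:examples}. We prove the $L^1$
assertion under fewer hypotheses than printed. We prove the KL assertion under
the hypotheses that the original argument actually uses, and obtain a necessary
and sufficient condition in that setting. Since a neural family need not be
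closed under mixtures, we also treat such families directly. We do not discuss
the optimization and Bernstein--von Mises results of \cite{plummer}.

\emph{KL approximation by mixtures.}
Wu and Ghosal \cite{wu} and Norets and Pelenis \cite{norets} obtain KL
approximation under moment and local regularity conditions. The closest recent
work is that of Nguyen \cite{nguyen}. He reduces the problem to uniform
integrability of log-ratios and shows that approximation by finite Gaussian
mixtures requires a second moment. He proves the converse on several classes,
including continuous positive targets with $\int p\log_+p<\infty$. For these he
approximates uniformly on growing balls and adds a Gaussian whose weight and
variance depend on the radius. Our estimate is an instance of the same
principle. Keeping the added component fixed supplies one dominating function,
so that radii, uniform approximation, continuity and positivity are not needed.

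\emph{Information projections and defensive mixtures.}
Mixing in a small fixed component to control a likelihood ratio is an old
device; see Hesterberg \cite{hesterberg} and Yang and Barron \cite{yang}.
The criterion in Theorem~\ref{thm:main}(ii) can also be deduced from Li's
existence theorem for reverse information projections \cite{li}, as
Remark~\ref{rem:li} explains. Lardy, Gr\"unwald and Harremo\"es
\cite[Proposition~2]{lardy} prove a related zero-or-infinity law. For that
criterion our contribution is the direct proof, which constructs no projection.

\emph{Neural realization.}
Realizing a finite mixture by assigning latent regions to its components is
used by Mattei and Frellsen \cite[Theorem~3]{mattei} and in
\cite[Lemma~3.2]{plummer}. We use it too, reserving one more region for the
tails.

Sections~\ref{sec:background} and~\ref{sec:setup} fix notation and hypotheses,
and Section~\ref{sec:approximation} states the results.
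Section~\ref{sec:examples} gives the counterexamples and
Section~\ref{sec:discussion} a brief discussion. Full proofs are in
Appendix~\ref{app:proofs}.

\section{Notation and Background}
\label{sec:background}

\emph{Notation.}
A density is a Lebesgue probability density on $\R^m$. The target is $p$, its
law is $P$, and $B_R$ is the ball of radius $R$ about the origin. We write
$\varphi_h$ for the density of $\mathcal N(0,h^2I)$ and $\G$ for the set of
finite Gaussian mixtures. For measurable $g\ge0$, put
\[
D(p\|g)=\int_{\{p>0\}}p\log_+(p/g)\in[0,\infty],
\qquad \log_+=\max\{\log,0\}.
\]
If $q$ is a density, the negative part of $p\log(p/q)$ is at most $q$. Hence
$\KL(p\|q)$ is finite exactly when $D(p\|q)$ is. Two densities $f,q$ have equal
mass, so
\begin{equation}\label{eq:mass}
\|f-q\|_1=2\int(f-q)_+ .
\end{equation}
For $0<\alpha<1$ we have $\alpha p<p-f$ wherever $f<(1-\alpha)p$. This gives
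Markov's inequality in the form
\begin{equation}\label{eq:markov}
P\{f<(1-\alpha)p\}\le\|p-f\|_1/\alpha .
\end{equation}

\medskip
\emph{Semi-implicit variational families.}
Given a base law $r$ and kernels $k_\lambda$, let $\Q$ be the set of densities
$q_\lambda=\int k_\lambda(\cdot\mid z)\,r(dz)$. Every family of densities has
this form, because the kernel may ignore $z$. We call $p$ \emph{approximable}
by $\Q$ if, for each $\varepsilon>0$, some $q\in\Q$ satisfies both
$\|p-q\|_1<\varepsilon$ and $\KL(p\|q)<\varepsilon$.

\section{Setup and Assumptions}
\label{sec:setup}

\subsection{Approximation-layer assumptions}

The first four assumptions are Plummer's and keep his numbering.

\begin{assumption}[Universality on compacts]\label{ass:compact}
If $f$ is a continuous probability density on a compact set $K\subset\R^m$,
then $\inf_{q\in\Q}\|f-q\|_{L^1(K)}=0$.
\end{assumption}

\begin{assumption}[Target envelope]\label{ass:target}
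The bound $p(\theta)\le C_p\,v(\|\theta\|)$ holds for $\|\theta\|\ge R_0$, where
$R_0,C_p>0$ and $v:[0,\infty)\to(0,\infty)$ is nonincreasing.
\end{assumption}

\begin{assumption}[Tail mass]\label{ass:mass}
Some member $q_{\lambda_v}$ and some $c_v>0$ satisfy
\[
\int_{\|\theta\|\ge R}q_{\lambda_v}(\theta)\,d\theta
\ge c_v\int_{\|\theta\|\ge R}v(\|\theta\|)\,d\theta
\qquad(R\ge R_0).
\]
\end{assumption}

\begin{assumption}[Positivity]\label{ass:positive}
All members of $\Q$ are everywhere positive.
\end{assumption}

Theorem~4.1 of \cite{plummer} asserts that these assumptions imply
$\inf_{q\in\Q}\|p-q\|_1=0$, and that $p$ is approximable if also
\begin{equation}\label{eq:logv}
\int_{\|\theta\|>R}p(\theta)\,\bigl|\log v(\|\theta\|)\bigr|\,d\theta<\infty .
\end{equation}
The value of $R$ is immaterial, since $\log v$ is locally bounded. Plummer also
allows annulus versions of Assumptions~\ref{ass:target} and~\ref{ass:mass}. We
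need not state them, because our $L^1$ result and our replacement for his
annulus argument use no tail hypothesis at all.

\subsection{Assumptions implicit in the original proof}

The proof in \cite[Appendix~B.1]{plummer} follows one of two routes. The
envelope route relies on the following.

\begin{assumption}[Envelope route]\label{ass:envelope}
(a) $\Q$ is closed under finite mixtures.
(b) Some $s_1\in\Q$ satisfies $s_1(\theta)\ge c\,v(\|\theta\|)$ outside $B_R$,
where $c>0$ and $R\ge R_0$.
(c) Some $s_2\in\Q$ satisfies $\int_{B_R}p\log_+(p/s_2)<\infty$.
\end{assumption}

Part (a) enters in Step~4 of that proof, where a mixture is taken to be a member
of $\Q$. Part (b) is assumed in Step~3 in place of Assumption~\ref{ass:mass}.
Part (c) is needed in Step~7. It is implied by approximability, so assuming it
loses no generality. The annulus route instead forms an infinite mixture of
members of $\Q$, with weights dictated by the target.

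\begin{assumption}[Annulus route]\label{ass:countable}
$\Q$ is closed under countable mixtures.
\end{assumption}

\subsection{Neural realization}

The last assumption is Plummer's neural parameterization, with the base and the
covariance map made specific.

\begin{assumption}[Gaussian ReLU family]\label{ass:nn}
The base $r$ has a density on $\R^d$ and is compactly supported or
sub-Gaussian. The kernels are
$\mathcal N(\mu_\lambda(z),S(\eta_\lambda(z)))$, where $\mu_\lambda$ and
$\eta_\lambda$ range over ReLU networks of arbitrary width with a given number,
at least two, of hidden layers. The map $S$ is continuous with positive definite
values, and
\[
S(tu)=\sigma(t)^2I\quad(t\in\R),
\qquad
\|S(\eta)\|_{\mathrm{op}}^{1/2}\le\sigma\bigl(C_S(1+\|\eta\|)\bigr),
\]
for a vector $u$, a constant $C_S$, and an increasing bijection
$\sigma:\R\to(0,\infty)$ with $t\le\sigma(t)\le e^t$.
\end{assumption}

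\begin{remark}
The conditions on $S$ hold with $\sigma=\exp$ when the network outputs
$\log\Sigma$ or log standard deviations, as in the experiments of
\cite{plummer}. They also hold for diagonal or Cholesky factors whose diagonal
entries pass through the exponential or softplus function.
\end{remark}

\section{Approximation Layer}
\label{sec:approximation}

\subsection{Tail-dominated universality}

\begin{theorem}[Universality]\label{thm:main}
Let $\Q$ satisfy Assumption~\ref{ass:compact}, and let $p$ be any density.
\begin{enumerate}
\item[(i)] $\inf_{q\in\Q}\|p-q\|_1=0$.
\item[(ii)] If $\Q$ is closed under finite mixtures, then $p$ is approximable
if and only if $\KL(p\|s)<\infty$ for some $s\in\Q$.
\item[(iii)] Under Assumptions~\ref{ass:target} and~\ref{ass:envelope}, $p$ is
approximable.
\item[(iv)] Under Assumption~\ref{ass:countable}, $p$ is approximable.
\end{enumerate}
\end{theorem}

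\begin{proof}[Sketch]
Part (i) follows from \eqref{eq:mass}, and (ii) from the estimate in the
introduction. For (iii), take $s=(s_1+s_2)/2$. For (iv), take
$s=\sum_j2^{-j}f_j$, where $\|p-f_j\|_1\le2^{-j}$.
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Gaussian mixtures]\label{cor:gauss}
Every density is approximable by countable Gaussian mixtures. A density $p$ is
approximable by finite Gaussian mixtures if and only if
\[
\int p\log_+p<\infty
\qquad\text{and}\qquad
\int\|\theta\|^2p(\theta)\,d\theta<\infty .
\]
\end{corollary}

This removes continuity and positivity from \cite[Theorem~4.2]{nguyen}. The
necessity of the second moment is \cite[Theorem~3.4]{nguyen}.

\begin{remark}[Singular components]
For a target $p_0(\theta)\,d\theta+\nu$ with $\nu$ singular, Plummer asks only
for weak approximation of $\nu$. This follows by applying (i) to the density
$p_0+\nu*\varphi_h$ and letting $h\downarrow0$.
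\end{remark}

\begin{remark}[Relation to information projections]\label{rem:li}
Let $\Q$ be convex with $\inf_{\Q}\KL(p\|q)<\infty$. Li's theorem
(\cite{li}; see \cite[Theorem~1]{lardy}) provides a subprobability density
$\hat q$ with $\int p\log(p/\hat q)=\inf_{\Q}\KL(p\|q)$ and
$\int pq/\hat q\le1$ for all $q\in\Q$. Part (i) and Fatou's lemma give
$\int p^2/\hat q\le1$, and Jensen's inequality shows that the infimum is zero.
Our proof does not use this theorem.
\end{remark}

\subsection{Neural families without closure under mixtures}

The estimate behind Theorem~\ref{thm:main} needs only a member of $\Q$ that lies
above a suitable mixture. A network can provide one even when it cannot
represent the mixture exactly.

\begin{theorem}[Universality under the printed tail conditions]\label{thm:nn}
Let $\Q$ be as in Assumption~\ref{ass:nn}. If Assumptions~\ref{ass:target}
and~\ref{ass:mass} and condition \eqref{eq:logv} hold, and
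$\int p\log_+p<\infty$, then $p$ is approximable.
\end{theorem}

\begin{proof}[Sketch]
On an outer latent region of small probability, use centered isotropic kernels
whose scale exceeds the mean and the scale of $k_{\lambda_v}$. By
Cauchy--Schwarz, this region contributes a density at least $c\,v^2$. On the
remaining latent space, realize a finite Gaussian mixture close to $p$.
See Appendix~\ref{app:nn}.
\end{proof}

\section{Counterexamples}
\label{sec:examples}

Each example has $m=R_0=1$ and satisfies
Assumptions~\ref{ass:compact}--\ref{ass:positive} and \eqref{eq:logv}, yet
$\inf_{q\in\Q}\KL(p\|q)>0$. Each violates just one part of
Assumption~\ref{ass:envelope}, so none of the three parts can be dropped.
Assumption~\ref{ass:compact} holds because the families contain $\G$, which is
$L^1$-dense among densities (Lemma~\ref{lem:gauss}).

The first two examples use the Cauchy target
\[
p(\theta)=v(|\theta|)=\frac1{\pi(1+\theta^2)} .
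\]
If $q(\theta)\le Ce^{-c\theta^2}$ on a half-line, with $c>0$, then $p\log(p/q)$
is eventually bounded below there by a positive constant. In that case
$\KL(p\|q)=\infty$.

\begin{counterexample}[No closure under mixtures]
Let $\Q=\G\cup\{s\}$, where $s(\theta)=2/\{\pi(4+\theta^2)\}$. Since
$s\ge p/2$, Assumption~\ref{ass:mass} and parts (b) and (c) hold. All members of
$\G$ are at infinite divergence, so the infimum is $\KL(p\|s)>0$.
\end{counterexample}

\begin{counterexample}[Tail mass on one side]
Let $s=p$ on $(0,\infty)$ and $s=\varphi_1$ on $(-\infty,0]$. Let $\Q$ be the
convex hull of $\G\cup\{s\}$. Assumption~\ref{ass:mass} holds with $c_v=1/2$,
and parts (a) and (c) hold. Every member has a Gaussian upper bound on the
negative half-line, so the infimum is infinite.
\end{counterexample}

\begin{counterexample}[Infinite local entropy]
Let $p(\theta)=1/(\theta\log^2\theta)$ on $(0,1/e)$ and $p=0$ elsewhere. This is
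a density with $\int p\log_+p=\infty$. Take $\Q=\G$, $v(t)=\varphi_1(t)$ and
$q_{\lambda_v}=\varphi_1$. Parts (a) and (b) hold. Every member is bounded, so
the infimum is infinite.

The same target defeats the family of Assumption~\ref{ass:nn} with
$r=\mathcal N(0,1)$ and $S(\eta)=e^{2\eta}$. Indeed, $\eta_\lambda$ grows at most
linearly, so $q_\lambda\le\int e^{-\eta_\lambda}\,dr<\infty$. The entropy
condition therefore cannot be removed from Theorem~\ref{thm:nn}.
\end{counterexample}

\section{Discussion and Outlook}
\label{sec:discussion}

For a convex family that is universal on compacts, the best forward-KL error is
either zero or infinite. Tail dominance serves only to exclude the second case,
and countable mixing excludes it automatically. The argument is qualitative. To
obtain a rate in the network width, one would need an $L^1$ rate and a tail
bound for $\log_+(p/s)$ under $P$. Theorem~\ref{thm:nn} covers the usual
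covariance maps, and we make no claim about arbitrary continuous ones.

\appendix

\section{Proofs for Section~\ref{sec:approximation} (Approximation Layer)}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main} (Universality)}
\label{app:main}

\begin{lemma}[Fixed lower bound]\label{lem:floor}
Let $0<\alpha\le1/2$, and let $g\ge0$ satisfy $D(p\|g)<\infty$. There is
$\delta>0$ such that any densities $f,q$ with $\|p-f\|_1<\delta$ and
$q\ge(1-\alpha)f+g$ satisfy $\|p-q\|_1<3\alpha$ and $\KL(p\|q)<4\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:mass}, $\|f-q\|_1\le2\alpha$, which gives the first bound if
$\delta\le\alpha$. Let $E=\{f<(1-\alpha)p\}$. Using $q\ge(1-\alpha)^2p$ off $E$
and $q\ge g$ on $E$, we get
\[
\KL(p\|q)\le-2\log(1-\alpha)+\int_E\log_+(p/g)\,dP .
\]
The first term is at most $3\alpha$. In the second, the integrand is a fixed
$P$-integrable function, and $P(E)\le\delta/\alpha$ by \eqref{eq:markov}. This
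term is therefore less than $\alpha$ when $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Part (i) ($L^1$ density).}
Continuous compactly supported densities are $L^1$-dense among all densities. If
$f$ is one, with support $K$, then \eqref{eq:mass} gives
$\|f-q\|_1\le2\|f-q\|_{L^1(K)}$. Assumption~\ref{ass:compact} makes the right
side arbitrarily small.

\medskip
\noindent\textit{Part (ii) (Finite mixtures).}
Necessity is immediate. For sufficiency, fix $\alpha$ and apply
Lemma~\ref{lem:floor} with $g=\alpha s$. Take $f\in\Q$ from (i) and
$q=(1-\alpha)f+\alpha s\in\Q$. Since $\alpha$ can be arbitrarily small, $p$ is
approximable.

\medskip
\noindent\textit{Part (iii) (Envelope route).}
Put $s=(s_1+s_2)/2\in\Q$. Then $p/s\le2C_p/c$ outside $B_R$, and
$p/s\le2p/s_2$ on $B_R$. Hence $D(p\|s)<\infty$ and (ii) applies.

\medskip
\noindent\textit{Part (iv) (Countable mixtures).}
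By (i), choose $f_j\in\Q$ with $\|p-f_j\|_1\le2^{-j}$, and put
$s=\sum_{j\ge1}2^{-j}f_j\in\Q$. Since $s\ge2^{-j}f_j$, inequality
\eqref{eq:markov} gives
\[
P\{p/s>2^{j+1}\}\le P\{f_j<p/2\}\le2^{1-j}\qquad(j\ge1).
\]
Thus $\log_+(p/s)$ has an exponential tail under $P$. Hence $D(p\|s)<\infty$ and
(ii) applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss} (Gaussian mixtures)}

We first recall a classical fact.

\begin{lemma}\label{lem:gauss}
Finite mixtures $\sum_jw_j\varphi_h(\cdot-a_j)$, with $h>0$ and $a_j\in\R^m$,
are $L^1$-dense among densities.
\end{lemma}

\begin{proof}
We have $p*\varphi_h\to p$ in $L^1$ as $h\downarrow0$. Fix $h$, and choose
finite-valued measurable maps $T_n:\R^m\to\R^m$ with $T_n(a)\to a$ for every
$a$. The $L^1$ distance between $p*\varphi_h$ and the finite mixture
$\int\varphi_h(\cdot-T_n(a))\,P(da)$ is at most
\[
\int\|\varphi_h(\cdot-T_n(a))-\varphi_h(\cdot-a)\|_1\,P(da).
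\]
This tends to zero by bounded convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Both families satisfy Assumption~\ref{ass:compact} by Lemma~\ref{lem:gauss}. The
first claim is then Theorem~\ref{thm:main}(iv). If the two integrals are finite,
then $D(p\|\varphi_1)<\infty$, and Theorem~\ref{thm:main}(ii) applies to $\G$.

Conversely, let $q\in\G$ satisfy $\KL(p\|q)<\infty$. For some $C,c>0$ we have
$q\le Ce^{-2c\|\theta\|^2}$, so $\int p\log_+(pe^{2c\|\theta\|^2})<\infty$. This
integral bounds $\int p\log_+p$. It also bounds the integral of $c\|\theta\|^2p$
over $\{p\ge e^{-c\|\theta\|^2}\}$. Off that set, $\|\theta\|^2p$ is at most the
integrable function $\|\theta\|^2e^{-c\|\theta\|^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nn} (Neural families)}
\label{app:nn}

\begin{proof}
Fix $\alpha\in(0,1/2]$. We construct $g$, $f$ and $q$ for
Lemma~\ref{lem:floor}, in that order.

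\medskip
\noindent\textit{Step 1 (Choice of $g$).}
Let $Z\sim r$ and $\rho=1+\sum_i|Z_i|$. ReLU networks grow at most linearly, so
by Assumption~\ref{ass:nn} there is $L\ge1$ with
\[
\tau:=\sigma(L\rho)\ge
\max\bigl\{1,\ \|\mu_{\lambda_v}(Z)\|,\
\|S(\eta_{\lambda_v}(Z))\|_{\mathrm{op}}^{1/2}\bigr\}.
\]
Also $\E\tau^m\le\E e^{mL\rho}<\infty$. The distribution function $F$ of $\rho$
is continuous because $r$ has a density. Choose $b$ with $F(b)=1-\alpha/2$, and
define
\[
g(\theta)=\E\bigl[\varphi_\tau(\theta)\,\mathbf 1\{\rho\ge b\}\bigr].
\]

\medskip
\noindent\textit{Step 2 (From tail mass to a pointwise bound).}
Let $\xi\sim\mathcal N(0,I_m)$ be independent of $Z$, and put $Y=2+\|\xi\|$.
Then $\E e^{Y^2/4}<\infty$. The vector
$\mu_{\lambda_v}(Z)+S(\eta_{\lambda_v}(Z))^{1/2}\xi$ has density
$q_{\lambda_v}$ and norm at most $\tau Y-1$.

Let $t=\|\theta\|\ge R_0+1$. The shell $\{t-1\le\|x\|\le t\}$ has volume at
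least $\operatorname{vol}(B_1)$, and $v(\|x\|)\ge v(t)$ on it.
Assumption~\ref{ass:mass} at radius $t-1$, followed by Markov's inequality
conditionally on $Z$, yields
\[
c_v\operatorname{vol}(B_1)\,v(t)
\le\Pr\{\tau Y\ge t\}
\le\E e^{Y^2/4}\cdot\E e^{-t^2/(4\tau^2)} .
\]
The variable $e^{-t^2/(4\tau^2)}$ increases with $\rho$, so conditioning on
$\rho\ge b$ cannot decrease its mean. By this and Cauchy--Schwarz,
\[
\E e^{-t^2/(4\tau^2)}
\le\frac2\alpha\,\E\bigl[e^{-t^2/(4\tau^2)}\mathbf 1\{\rho\ge b\}\bigr]
\le\frac2\alpha\,\bigl((2\pi)^{m/2}\,\E[\tau^m]\,g(\theta)\bigr)^{1/2}.
\]
Hence $g(\theta)\ge c\,v(\|\theta\|)^2$ for $\|\theta\|\ge R_0+1$, with $c>0$
independent of $\theta$. The function $g$ is positive and radially
nonincreasing, and $v\le v(0)$. After decreasing $c$, the bound therefore holds
on all of $\R^m$. It follows that
\[
D(p\|g)\le\int p\log_+p
+2\int p(\theta)\,\bigl|\log v(\|\theta\|)\bigr|\,d\theta+|\log c|<\infty .
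\]

\medskip
\noindent\textit{Step 3 (The network).}
Take $\delta$ from Lemma~\ref{lem:floor}. By Lemma~\ref{lem:gauss}, choose
$f=\sum_{j=1}^Jw_j\varphi_h(\cdot-a_j)$ with all $w_j>0$ and
$\|p-f\|_1<\delta$. Choose disjoint closed subintervals of $(0,1-\alpha/2)$ with
lengths $(1-\alpha)w_j$. Their preimages under $F$ are disjoint compact
intervals $A_j\subset(-\infty,b)$ with $\Pr\{\rho\in A_j\}=(1-\alpha)w_j$.

Linear interpolation gives a continuous piecewise affine map $\Psi$ on $\R$,
with finitely many pieces, such that
\[
\Psi(y)=\bigl(a_j,\ \sigma^{-1}(h)\,u\bigr)\quad(y\in A_j),
\qquad
\Psi(y)=\bigl(0,\ Ly\,u\bigr)\quad(y\ge b).
\]
Set $(\mu_\lambda,\eta_\lambda)(z)=\Psi(1+\sum_i|z_i|)$. One hidden ReLU layer
computes the absolute values and a second computes $\Psi$. Any further layers
pass the result on through $x=x_+-(-x)_+$. Thus $q_\lambda\in\Q$.

Keeping only the contributions of the disjoint events $\{\rho\in A_j\}$ and
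$\{\rho\ge b\}$ gives $q_\lambda\ge(1-\alpha)f+g$. By Lemma~\ref{lem:floor},
$\|p-q_\lambda\|_1<3\alpha$ and $\KL(p\|q_\lambda)<4\alpha$. Since $\alpha$ was
arbitrary, $p$ is approximable.
\end{proof}

\end{document}
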